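\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\title{Linear optimal $L^1$ estimation under log-concave noise:\\ existence, uniqueness and stability of the prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $Y=X+Z$, with the noise $Z$ independent of the signal $X$. We ask which priors on $X$ make the estimator $aY$ optimal under absolute-error loss, that is, make $aY$ a conditional median. For Gaussian noise, the prior is known to be Gaussian. We answer the questions of existence and uniqueness for every log-concave noise and every slope $a\in(0,1)$.

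Such a prior always exists, and among light-tailed noise densities this property characterizes log-concavity. The prior is unique if and only if neither tail of the noise density is asymptotic to an exponential $C\rme^{-\lambda|z|}$. When it is unique, it is also stable: any prior whose conditional median is close to $aY$ in probability is close to it in the L\'evy metric. When there is an exponential tail, as for Laplace or logistic noise, a continuum of linearly independent priors share the same linear median. The uniqueness proof rests on an energy inequality with absolute constants, obtained from positive solutions of an adjoint equation.
\end{abstract}

\section{Introduction}

A linear estimator is the simplest way to remove noise from a signal, so it is natural to ask for which signals nothing better can be done. We study this question for the additive model
\begin{equation}
Y=X+Z,
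\end{equation}
where $Z$ has a density $g$ and is independent of $X$. Under $L^1$ loss, the optimal estimators are the conditional medians. Given $a\in(0,1)$, call a prior $P_X$ \emph{matched} if $aY$ is almost surely a median of the conditional law of $X$ given $Y$. Let $\cM_a$ be the set of matched priors. Affine estimators $aY+b$ reduce to this case by a translation of $X$.

For standard Gaussian noise, $\cM_a$ consists of the single prior $\mathcal N(0,\frac{a}{1-a})$ \cite{BDLP,LMP}, and Barnes and Dytso \cite{BD} have studied the stability of this solution. These works use two features of the Gaussian model: a solution is known in advance, and the median equation can be turned into a convolution equation. Both features are lost for general noise. There is an obvious solution when $a=\frac12$, namely $X$ with the law of $Z$, but even then it is unclear whether there are others.

We show that for log-concave noise a matched prior always exists, and that its uniqueness is decided by the tails of the noise alone. We say that $g$ has an \emph{exponential tail} if, for some $\lambda>0$,
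\begin{equation}\label{eq:exptail}
g(z)\,\rme^{\lambda|z|}\ \text{ has a finite positive limit as } z\to+\infty \text{ or as } z\to-\infty .
\end{equation}
The matched prior is unique exactly when there is no exponential tail. The threshold is a fine one. Uniqueness fails for the Laplace density $\frac12\rme^{-|z|}$, and it still fails if independent Gaussian noise is added. It holds for $\frac14(1+|z|)\rme^{-|z|}$, the density of a sum of two independent Laplace variables.

\subsection{Past Work}

Akyol, Viswanatha and Rose \cite{AVR} studied matching for general additive noise under $L^p$ loss with $p$ even. For $p=2$ and centered noise, the matching prior has characteristic function $\phi_Z^{a/(1-a)}$, so existence for every slope is a matter of infinite divisibility. As noted in \cite{BDLP}, their method does not extend to $p=1$.

For $p=1$ and Gaussian noise, uniqueness was proved by Barnes, Dytso, Liu and Poor \cite{BDLP} using tempered distributions. An equivalent statement about exponential families is due to Letac, Mattner and Piccioni \cite{LMP}, who differentiated the median equation to obtain a Choquet--Deny equation; see also \cite{PKL}. Identity \eqref{eq:invariant} below is the version of that step for general noise. Stability under Gaussian noise was studied in \cite{CPW} for $L^2$ loss, and in \cite{BD} for $L^1$ loss under boundedness and decay assumptions. We take from \cite{BD} the idea of testing the equation against solutions of an adjoint problem. Those solutions are built there by Fourier inversion, and here from a Markov chain.

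For Poisson noise, Barnes, Dytso and Poor \cite{BDP} constructed priors with prescribed medians as limits of solutions to truncated problems. Our existence proof has the same outline. We are not aware of an earlier uniqueness criterion for non-Gaussian additive noise.

\subsection{Contributions}

The results of this paper are the following.
\begin{itemize}
\item \emph{Existence} (Theorem~\ref{thm:exist}). Every log-concave noise has a matched prior for every slope. Conversely, a light-tailed noise with this property is log-concave.
\item \emph{Uniqueness} (Theorem~\ref{thm:unique}, the main result). For log-concave noise, $\cM_a$ is a single point if $g$ has no exponential tail, and is infinite-dimensional otherwise. No smoothness, symmetry or support condition is imposed.
\item \emph{Stability} (Theorem~\ref{thm:stable}). For log-concave noise, an arbitrary prior with a nearly linear conditional median is near $\cM_a$.
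\end{itemize}

Section~\ref{sec:prelim} develops the tools, Section~\ref{sec:main} states and proves the theorems, and Section~\ref{sec:conclusion} lists some open questions. Two estimates are deferred to Appendix~\ref{sec:aux}.

\section{Technical Preliminaries}\label{sec:prelim}

Fix $a\in(0,1)$ and put $\gamma=\frac{a}{1-a}$. Let $I=(z_-,z_+)$ be the interior of the convex hull of the support of $Z$.

\subsection{The Orthogonality Condition}

It is convenient to rescale the signal and the observation:
\begin{equation}
S=X/\gamma,\qquad T=(1-a)Y=aS+(1-a)Z .
\end{equation}
Then $T$ lies between $S$ and $Z$, and $X-aY=a(S-Z)$.

\begin{prop}\label{prop:orth}
A prior is matched if and only if
\begin{equation}\label{eq:orth}
\E[\sign(S-Z)\,h(T)]=0\quad\text{for all bounded Borel } h .
\end{equation}
In that case $S\in I$ almost surely.
\end{prop}
\begin{proof}
Since $Z$ has a density, $\bbP(S=Z)=0$, which gives the equivalence. Suppose \eqref{eq:orth} holds and $z_+<\infty$. For $\varepsilon>0$,
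\begin{align*}
\bbP(S\ge z_+)\,\bbP(Z>z_+-\varepsilon)&\le \bbP(S>Z,\ T>z_+-\varepsilon)=\bbP(S<Z,\ T>z_+-\varepsilon)\\
&\le \bbP(z_+-\varepsilon/a<S<z_+)\,\bbP(Z>z_+-\varepsilon).
\end{align*}
Dividing and letting $\varepsilon\to0$ gives $\bbP(S\ge z_+)=0$. The left endpoint is handled in the same way.
\end{proof}

Because $\bbP(S=Z)=0$ for every prior, the left side of \eqref{eq:orth} is weakly continuous in $P_X$ whenever $h$ is bounded and continuous.

\subsection{The Normalized Kernel}

For the rest of this section $g$ is log-concave. Thus $g=\rme^{-U}$ on $I$ with $U$ convex, and we set $g=0$ outside $I$. We write $U'$ for the right derivative and $U''$ for the second derivative, which is a positive measure on $I$. For $s,t\in I$, define
\begin{equation}
z(s,t)=t+\gamma(t-s),\qquad K(s,t)=\frac{g(z(s,t))\,g(s)^\gamma}{g(t)^{1+\gamma}} .
\end{equation}
Here $z(s,t)$ is the value of $Z$ when $S=s$ and $T=t$. Where $K>0$, put
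\begin{equation}
\kappa(s,t)=(1+\gamma)\big[U'(t)-U'(z(s,t))\big],
\end{equation}
and put $\kappa=0$ elsewhere.

\begin{lem}\label{lem:kernel}
We have $K(t,t)=1$, and $K(s,t)$ does not increase when either variable moves away from the other. If $t\le r\le s$, then $K(s,t)\le K(s,r)K(r,t)$.
\end{lem}
\begin{proof}
With one variable fixed, the set where $K>0$ is an open interval containing the diagonal point. On this interval $\log K$ is locally Lipschitz, and almost everywhere
\[
\partial_t\log K=\kappa(s,t),\qquad \partial_s\log K=\gamma\big[U'(z(s,t))-U'(s)\big].
\]
Since $t$ lies between $s$ and $z(s,t)$, these derivatives have the required signs. For the last claim we may assume $K(s,t)>0$. Then $\kappa(s,u)\ge\kappa(r,u)$ for $u\in[t,r]$, and we integrate over $u$.
\end{proof}

For a signed measure $\xi$ on $I$ with $\int g^\gamma\,\rmd|\xi|<\infty$, define
\begin{equation}
\cT\xi(t)=\int\sign(s-t)K(s,t)\,\xi(\rmd s),\qquad t\in I .
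\end{equation}
For $t$ in a compact subset of $I$ we have $K(s,t)\le Cg(s)^\gamma$. This bound justifies the uses of Fubini's theorem and dominated convergence below. We call $\xi$ \emph{balanced} if $\cT\xi=0$ almost everywhere. If $S\in I$ almost surely and $\nu=g^{-\gamma}P_S$, then
\begin{equation}\label{eq:link}
\E[\sign(S-Z)h(T)]=(1+\gamma)\int_I h(t)\,g(t)^{1+\gamma}\,\cT\nu(t)\,\rmd t .
\end{equation}
So matched priors correspond to nonzero positive balanced measures, taken up to a scalar factor.

By Lemma~\ref{lem:kernel}, the function $t\mapsto\sign(s-t)K(s,t)$ is nondecreasing apart from a jump of $-2$ at $t=s$. Its distributional derivative on $I$ is therefore $\Pi(s,\cdot)-2\delta_s$, where $\Pi(s,\cdot)$ is a positive measure with
\begin{equation}\label{eq:Pi}
\Pi(s,\rmd t)\ge|\kappa(s,t)|K(s,t)\,\rmd t .
\end{equation}
Integrating over $s$ gives, in the sense of distributions,
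\begin{equation}\label{eq:deriv}
(\cT\xi)'=\int\Pi(s,\cdot)\,\xi(\rmd s)-2\xi .
\end{equation}
In particular, a balanced measure satisfies
\begin{equation}\label{eq:invariant}
2\xi=\int\Pi(s,\cdot)\,\xi(\rmd s).
\end{equation}

Now fix a nonzero positive balanced measure $\nu$. Call $t\in I$ \emph{regular} if $\nu$ has no atom at $t$ and none at a point $s$ with $z(s,t)\in\{z_-,z_+\}$. All but countably many points are regular. For bounded Borel $f$, the integrals of $K(s,t)f(s)\nu(\rmd s)$ over $s>t$ and over $s<t$ are continuous at regular $t$. Hence $\cT(f\nu)$ vanishes at every regular point if $f\nu$ is balanced. For regular $t$ we set
\begin{equation}
n(t)=\int_{s>t}K(s,t)\,\nu(\rmd s)=\int_{s<t}K(s,t)\,\nu(\rmd s).
\end{equation}

\begin{lem}\label{lem:positive}
We have $n(t)>0$ at every regular $t$.
\end{lem}
\begin{proof}
Suppose $n(t)=0$. Then $\nu$ vanishes on $\{s:K(s,t)>0\}$. This set contains $(t-\delta,t+\delta)$, where $\delta>0$ can be chosen uniformly for $t$ in a compact subset of $I$. For regular $t'\in(t,t+\delta)$ we get $n(t')=\int_{s<t}K(s,t')\nu(\rmd s)\le n(t)=0$. The same holds for regular $t'\in(t-\delta,t)$. Repeating this step shows that $\nu=0$, a contradiction.
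\end{proof}

We may therefore define the probability measure
\begin{equation}
Q_t(\rmd s)=\frac{1_{\{s>t\}}K(s,t)\,\nu(\rmd s)}{n(t)} ,
\end{equation}
which is the upper half of the posterior.

\begin{rem}\label{rem:ties}
Suppose $g>0$ on $\bbR$. Then \eqref{eq:Pi} is an equality, so $\nu$ has the density $\frac12\int|\kappa(s,t)|K(s,t)\nu(\rmd s)$ and every point is regular. This density is positive, because $U'$ is not constant and, by Lemma~\ref{lem:positive}, the support of $\nu$ is unbounded in both directions. Thus, for a matched prior, $ay$ is the \emph{only} conditional median at every $y$.
\end{rem}

\subsection{Balancing on a Compact Interval}

\begin{prop}\label{prop:trunc}
For each interval $[A,B]\subset I$ there is a prior with $S\in[A,B]$ for which \eqref{eq:orth} holds whenever $h$ vanishes outside $(A,B)$. If the intervals $[A_j,B_j]$ increase to $I$, then the corresponding priors are tight, and each of their weak limit points is matched.
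\end{prop}
\begin{proof}
For $s,t\in[A,B]$, let $\Phi_s(t)=\frac12K(s,t)$ if $t<s$, and $\Phi_s(t)=1-\frac12K(s,t)$ if $t\ge s$. This is nondecreasing in $t$. Consider the Markov chain on $[A,B]$ whose step from $s$ has distribution function $\Phi_s(t+)$ for $A\le t<B$. The function $\Phi$ is jointly continuous off the lines $z(s,t)=z_\pm$, so the transition law is weakly continuous in $s$. By the Krylov--Bogolyubov theorem, such a chain on a compact interval has an invariant probability measure $\nu$. For almost every $t\in(A,B)$, invariance reads
\[
\nu([A,t])=\int\Phi_s(t)\,\nu(\rmd s)=\nu([A,t])+\tfrac12\cT\nu(t).
\]
By \eqref{eq:link}, the law $P_S\propto g^\gamma\nu$ has the required property.

For this prior and $t\ge A$,
\[
\bbP(T>t,\ S>Z)=\bbP(t<T<B,\ S>Z)\le\bbP(T>t,\ S<Z)\le\bbP(Z>t).
\]
So $\bbP(T>t)\le2\bbP(Z>t)$, and likewise $\bbP(T<t)\le2\bbP(Z<t)$ for $t\le B$. Hence the laws of $T$, and therefore those of $S$, are tight. A weak limit point satisfies \eqref{eq:orth} for $h\in C_c(I)$. It has $S\in\overline I$, so $T\in I$ almost surely, and \eqref{eq:orth} follows for all $h$.
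\end{proof}

\subsection{The Adjoint Equation and an Energy Inequality}

Two matched priors will be compared through a density ratio. Let $\nu$ be a nonzero positive balanced measure, and let $\rho:I\to[0,1]$ be a Borel function such that $\rho\nu$ is also balanced. Define
\begin{equation}
J=\cT(\rho^2\nu),\qquad D(t)=\int\kappa(s,t)\,\big(\rho(s)-\rho(t)\big)^2\,Q_t(\rmd s)\ge0 .
\end{equation}
Apply \eqref{eq:deriv} to $\rho^2\nu$, and \eqref{eq:invariant} to $\nu$ and $\rho\nu$. Expanding the square shows that the derivative of $J$ is the positive measure $\int(\rho(s)-\rho(t))^2\,\Pi(s,\rmd t)\,\nu(\rmd s)$, where the integral is over $s$. By \eqref{eq:Pi}, for regular $t<t'$,
\begin{equation}\label{eq:monotone}
J(t')-J(t)\ge\int_t^{t'}n(r)D(r)\,\rmd r .
\end{equation}
The factor $n$ is unknown and may be unbounded. The next result, which is the main tool of the paper, removes it.

\begin{prop}\label{prop:energy}
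Let $t_0<t$ be regular, with $J(t_0)\ge0$. Then for every $c\in\bbR$,
\begin{equation}\label{eq:energy}
\frac{J(t_0)}{n(t_0)}+\int_{t_0}^tD(r)\,\rmd r\le4\int(\rho-c)^2\,\rmd Q_t .
\end{equation}
\end{prop}
\begin{proof}
\emph{Adjoint weights.} Take regular points $t_0<t_1<\dots<t_m=t$, and let $C_i=(t_{i-1},t_i)$. Let $k_{ij}$ be the $\nu$-average of $K(\cdot,t_j)$ over $C_i$, or its value at the midpoint if $\nu(C_i)=0$. By Lemma~\ref{lem:kernel}, the rule
\[
\bbP\big(j\to\{i,\dots,m\}\big)=\begin{cases}1-k_{ij}/2,&1\le i\le j,\\ k_{ij}/2,& j<i\le m,\end{cases}
\]
defines a Markov chain on $\{0,\dots,m\}$. Let $(w_j)$ be an invariant distribution, and put $W_l=\sum_{j\ge l}w_j$. Invariance says that
\begin{equation}\label{eq:adj}
\sum_{j<i}w_jk_{ij}=\sum_{j\ge i}w_jk_{ij},\qquad 1\le i\le m .
\end{equation}
Consequently the function
\[
\varphi(s)=\sum_{j}w_j\,\sign(s-t_j)K(s,t_j),
\]
which is the adjoint of $\cT$ applied to $\sum_j w_j\delta_{t_j}$, has zero $\nu$-integral on each $C_i$. Also $|\varphi|\le1$, and $\varphi\le0$ to the left of $t_0$.

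Choose $\delta>0$ so that $K(s,r)\ge\frac12$ for $s,r\in[t_0,t]$ with $|s-r|\le2\delta$. If the mesh is at most $\delta$, the chain moves from $t_j$ to a point at or beyond $\min(t_j+\delta,t)$ with probability at least $\frac14$. Hence
\begin{equation}\label{eq:wm}
w_m\ge4^{-\lceil(t-t_0)/\delta\rceil}.
\end{equation}

\emph{Two bounds on the weights.} For $l\ge1$ and $s>t_l$, Lemma~\ref{lem:kernel} and \eqref{eq:adj} give
\begin{equation}\label{eq:past}
\sum_{j<l}w_jK(s,t_j)\le K(s,t_l)\sum_{j<l}w_jK(t_l,t_j)\le K(s,t_l)\sum_{j<l}w_jk_{lj}\le W_l\,K(s,t_l).
\end{equation}
The outer inequality is trivial for $l=0$. Taking $l=m$, we obtain
\begin{equation}\label{eq:upper}
\varphi(s)\le2w_mK(s,t),\qquad s>t .
\end{equation}

Next, let $\varphi_l$ be the part of the sum $\varphi$ with $j\ge l$. Since $\nu$ is balanced, $\int\varphi_l\,\rmd\nu=0$. We split this integral into three parts.
\begin{itemize}
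\item For $s<t_l$ we have $\varphi_l(s)\ge-W_lK(s,t_l)$, so this part is at least $-W_ln(t_l)$.
\item On $(t_l,t)$ the function $\varphi$ integrates to zero, and $\varphi-\varphi_l$ is bounded by \eqref{eq:past}. So this part is also at least $-W_ln(t_l)$.
\item For $s>t$ we have $\varphi_l(s)\ge w_mK(s,t)$, so this part is at least $w_mn(t)$.
\end{itemize}
Therefore
\begin{equation}\label{eq:lower}
W_l\ge\frac{w_m\,n(t)}{2\,n(t_l)},\qquad 0\le l\le m .
\end{equation}

\emph{Testing the equation.} Put $f=(\rho-c)^2$. Since $\nu$ and $\rho\nu$ are balanced, $\cT(f\nu)=J$ at regular points. Let $\bar f$ equal the $\nu$-average of $f$ on each $C_i$, and let $e=\int_{(t_0,t)}|f-\bar f|\,\rmd\nu$. By \eqref{eq:upper} and the properties of $\varphi$,
\[
\sum_jw_jJ(t_j)=\int\varphi f\,\rmd\nu\le e+2w_mn(t)\int f\,\rmd Q_t .
\]
On the other hand, summation by parts, \eqref{eq:monotone} and \eqref{eq:lower} give
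\begin{align*}
\sum_jw_jJ(t_j)&=W_0J(t_0)+\sum_{l\ge1}W_l\big[J(t_l)-J(t_{l-1})\big]\\
&\ge\frac{w_mn(t)}2\left[\frac{J(t_0)}{n(t_0)}+\sum_{l\ge1}\int_{C_l}\frac{n(r)}{n(t_l)}D(r)\,\rmd r\right].
\end{align*}
Divide by $w_mn(t)/2$ and let the mesh tend to zero. Then $e\to0$, because continuous functions are dense in $L^1([t_0,t],\nu)$, while $w_m$ stays bounded below by \eqref{eq:wm}. Since $n$ is continuous at regular points, Fatou's lemma yields \eqref{eq:energy}.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Existence}

The first theorem shows that log-concavity has the role under $L^1$ loss that infinite divisibility has under $L^2$ loss.

\begin{thm}\label{thm:exist}
Let $Z$ have a density $g$.
\begin{itemize}
\item[i.] If $g$ is log-concave, then $\cM_a$ is nonempty for every $a\in(0,1)$.
\item[ii.] Suppose $\E[\exp(c|Z|^p)]<\infty$ for some $c>0$ and $p>1$. If $\cM_a$ is nonempty along a sequence $a\to0$, then $g$ agrees almost everywhere with a log-concave function.
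\end{itemize}
\end{thm}
\begin{proof}
Part \emph{i} is contained in Proposition~\ref{prop:trunc}. For part \emph{ii}, take a matched prior for each $a$ in the sequence. Put $\Delta=|T-Z|=a|S-Z|$ and $m_a=\E[\Delta]$. Then $m_a\ge c_0a$, where $c_0=\min_s\E|s-Z|>0$.

We first show that $\Delta$ is small. Let $\Lambda(\theta)=\log\E[\rme^{\theta Z}]$ and $p'=p/(p-1)$, so that $\Lambda(\theta)=O(|\theta|^{p'})$ as $|\theta|\to\infty$. By \eqref{eq:orth}, for $\theta\neq0$,
\[
\E[\rme^{\theta T}]=2\,\E[\rme^{\theta T};\ \theta S<\theta Z]\le2\rme^{\Lambda(\theta)}.
\]
Independence and the convexity of $\Lambda$ now give
\[
\E[\rme^{\theta aS}]\le2\rme^{\Lambda(\theta)-\Lambda((1-a)\theta)}\le2\rme^{a[\Lambda(2\theta)-\Lambda(\theta)]}.
\]
Taking $\theta=\pm a^{-1/p'}$ shows that $\E[\exp(a^{-1/p'}\Delta)]$ is bounded. Thus $\E[\Delta^2;\Delta>\eta]=o(a)$ for each $\eta>0$. Since $\E[\Delta^2;\Delta\le\eta]\le\eta m_a$, we conclude that $\E[\Delta^2]=o(m_a)$.

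Define the convex function $M_a(z)=a\,\E|S-z|/m_a$, and let $V_a=M_a'/a$. Then $\E[M_a(Z)]=1$ and $|M_a'|\le1/c_0$. Also $V_a$ is nondecreasing and equals $\E[\sign(z-S)]/m_a$ almost everywhere. For $h\in C_c^\infty(\bbR)$, expand $h(T)$ around $Z$ in \eqref{eq:orth} and divide by $m_a$. This gives
\begin{equation}\label{eq:stein}
\E[V_a(Z)h(Z)]=\E[M_a(Z)h'(Z)]+o(1).
\end{equation}
The right side is bounded as $a\to0$. Given a compact subinterval of $I$, choose $h\ge0$ with $\E[h(Z)]>0$, supported to its right or to its left. By monotonicity, $V_a$ is then bounded on that subinterval, uniformly in $a$.

It follows that $M_a'=aV_a\to0$ locally uniformly on $I$. If $Z'$ is an independent copy of $Z$, dominated convergence gives $\E|M_a(Z)-M_a(Z')|\to0$, so $M_a(Z)\to1$ in $L^1$. By Helly's theorem, a subsequence of $V_a$ converges on $I$ to a nondecreasing function $V$. In the limit, \eqref{eq:stein} says that $g'=-Vg$ on $I$ in the sense of distributions. Hence $g$ is a multiple of $\exp(-\int V)$ on $I$, which is log-concave.
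\end{proof}

\subsection{Uniqueness}

\begin{thm}\label{thm:unique}
Let $g$ be log-concave and let $a\in(0,1)$.
\begin{itemize}
\item[i.] If $g$ has no exponential tail in the sense of \eqref{eq:exptail}, then $\cM_a$ contains exactly one prior.
\item[ii.] If $g$ has an exponential tail, then $\cM_a$ contains a continuum of linearly independent priors.
\end{itemize}
\end{thm}

The criterion does not involve $a$. Part \emph{i} covers the densities proportional to $\rme^{-|z|^p}$ with $p>1$, gamma densities with shape greater than one, and all log-concave densities with bounded support. For such noise, the case $a=\frac12$ says that $\bbP(X>Z\mid X+Z)=\frac12$ almost surely only if $X$ and $Z$ have the same law. Part \emph{ii} covers the Laplace, logistic, Gumbel and hyperbolic secant densities. By Remark~\ref{rem:ties}, the failure of uniqueness for these four is not caused by ties among medians. We give an explicit example of each part before the proof.

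\begin{ex}
Let $Z$ be uniform on $[-1,1]$, and let $F$ be the distribution function of $X$. The matching condition is $2F(ay)=F(y-1)+F(y+1)$ for almost every $y$. Its solution is the Bernoulli convolution
\[
X=\sum_{k\ge1}\pm a^k,
\]
with independent fair signs. For $a=\frac13$ this is a Cantor distribution. It has a density for almost every $a>\frac12$ \cite{Solomyak}, but not for $a=\frac{\sqrt5-1}2$ \cite{Erdos}. So singular priors cannot be left out of the problem.
\end{ex}

\begin{ex}
Let $g(z)=\frac12\rme^{-|z|}$. Let $E_0,E_1,\dots$ be independent exponential variables with mean $\frac12$, and put $V=\sum_{k\ge1}a^kE_k$. For every positive continuous function $p$ on $(0,\infty)$ with $p(x)=2a\,p(ax)$, the density
\begin{equation}
f(x)\propto\rme^{-|x|}\,\E[p(|x|+V)]
\end{equation}
is matched. To check this, put $H(x)=\int_{-\infty}^x\rme^uf(u)\,\rmd u$. The matching condition at $y\ge0$ is $2H(ay)=\E[H(y+E_0)]$. It holds at $y=0$ by symmetry, and the two sides have the same derivative because $V$ and $a(E_0+V)$ have the same law. Negative $y$ follow by symmetry. The equation for $H$ is of pantograph type. Log-periodic behavior for such equations, and solutions given by random series, are known from \cite{KM,BDM}.
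\end{ex}

\begin{proof}[Proof of Theorem~\ref{thm:unique}, part i]
Existence follows from Theorem~\ref{thm:exist}. Let $\nu,\rho,J,D$ be as in Proposition~\ref{prop:energy}.

\emph{Step 1: $J=0$ at every regular point.} Reflecting the line changes the sign of $J$, so it suffices to rule out $J(t_0)>0$ at a regular point $t_0$. Suppose this happens, and put $v=J(t_0)/(4n(t_0))>0$. Proposition~\ref{prop:energy}, with $c=\frac12$ and with $c=\rho(t)$, gives
\begin{equation}\label{eq:two}
\int_{t_0}^{z_+}D(t)\,\rmd t\le1,\qquad \int\big(\rho-\rho(t)\big)^2\,\rmd Q_t\ge v\quad\text{for all regular } t>t_0 .
\end{equation}
Thus $\rho$ keeps oscillating, while the integral of $D$ is finite. We show that this forces $U$ to be nearly affine.

For regular $t>t_0$, let
\[
q(t)=\sup\big\{r\in[t,z_+):\ \nu((t,r))\le v\,n(t)/2\big\}.
\]
Then $Q_t((t,q(t)))\le v/2$, so the points $s\ge q(t)$ contribute at least $v/2$ to the second integral in \eqref{eq:two}. Observe that $z(s,t)<u$ is equivalent to $t-u<a(s-u)$. For $s\ge q(t)$ with $K(s,t)>0$, the interval $(z(s,t),t)$ therefore contains the set
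\[
G_t=\{u\in I:\ 0<t-u<a(q(t)-u)\},
\]
and so $\kappa(s,t)\ge U''(G_t)$. Hence $D(t)\ge\frac v2\,U''(G_t)$. By \eqref{eq:two} and Tonelli's theorem,
\begin{equation}\label{eq:area}
\int_{(t_0,z_+)}\mathrm{Leb}\{t:\ u\in G_t\}\;U''(\rmd u)\le 2/v .
\end{equation}

To bound the integrand from below, define the local scale
\begin{equation}\label{eq:scale}
R(u)=\max\big\{r>0:\ (u-r,u+r)\subset I,\ \ r\,U''((u-r,u+r))\le1\big\}.
\end{equation}
It is finite, since $U$ cannot be affine on all of $\bbR$. Fix $u\in(t_0,z_+)$ and put $d=R(u)/(2+2\gamma)$. For $s,t\in[u,u+d]$ we have $|z(s,t)-u|<R(u)$. Thus $|\kappa(s,t)|\le(1+\gamma)/R(u)$, and $K(s,t)\ge\rme^{-1/2}\ge\frac12$. It follows that
\[
\nu([u,u+d])\le4n(t)\quad\text{for all regular } t\in[u,u+d].
\]
Let $\sigma=a/3$ and $N=\lceil8/v\rceil$. Among the disjoint intervals $(u+\sigma^{j+1}d,\,u+\sigma^jd)$ with $0\le j<N$, choose one whose $\nu$-mass is at most $\nu([u,u+d])/N$. Every regular $t$ in this interval has $q(t)\ge u+\sigma^jd$. If in addition $t-u<2\sigma^{j+1}d$, then $u\in G_t$. So the integrand in \eqref{eq:area} is at least $\sigma^Nd$. Since $N$ does not depend on $u$, we obtain
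\begin{equation}\label{eq:finite}
\int_{(t_0,z_+)}R(u)\,U''(\rmd u)<\infty .
\end{equation}

By Lemma~\ref{lem:scale} in the appendix, \eqref{eq:finite} leaves two possibilities. The first is an exponential tail, which is excluded by assumption. The second is that $z_+<\infty$ and $g$ is bounded below near $z_+$. In that case $\nu$ is finite near $z_+$, and for regular $t\uparrow z_+$,
\[
0<J(t_0)\le J(t)\le n(t)\le\nu((t,z_+))\to0 .
\]
This contradiction completes Step 1.

\emph{Step 2: reduction to mutually singular solutions.} Suppose there are two distinct matched priors, with balanced measures $\nu_1$ and $\nu_2$. Put $\nu=\nu_1+\nu_2$, and let $\mathcal A$ be the vector space of bounded Borel functions $f$ for which $f\nu$ is balanced. It contains the constants and is closed under bounded pointwise limits. By Step 1, applied after rescaling $f$ to take values in $[0,1]$, it is closed under squaring. So $\mathcal A$ is an algebra, and it contains $1_{\{f>c\}}$ whenever it contains $f$. The function $f=\rmd\nu_1/\rmd\nu$ lies in $\mathcal A$ and is not $\nu$-almost everywhere constant. For a suitable $c$, the measures $1_{\{f>c\}}\nu$ and $1_{\{f\le c\}}\nu$ are therefore nonzero, balanced and mutually singular.

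\emph{Step 3: there is no such pair.} Let $\xi$ be any nonzero positive balanced measure.

Suppose first that $U''\ne0$, and fix $u\in I$ in its support. We claim that, for almost every $t<u$ close enough to $u$,
\begin{equation}\label{eq:charge}
\xi\{s:\ u<z(s,t)<z_+\}>0 .
\end{equation}
If $\xi$ charges every interval $(u-\delta,u)$, choose a compact set of positive mass on which $u<z(s,u)<z_+$. These inequalities persist when $z(s,u)$ is replaced by $z(s,t)$ with $t$ near $u$. Otherwise $\xi((u-\delta,u))=0$ for some $\delta>0$. For regular $t\in(u-\delta,u)$, Lemma~\ref{lem:positive} then gives positive mass to $\{s\le u-\delta:\ z(s,t)<z_+\}$, and $z(s,t)>u$ on this set once $t$ is near $u$. This proves \eqref{eq:charge}.

On the set in \eqref{eq:charge} we have $|\kappa|K>0$. By \eqref{eq:Pi} and \eqref{eq:invariant}, the absolutely continuous part of $\xi$ has a positive density on some interval $(u-\varepsilon,u)$. Two measures with this property cannot be mutually singular.

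Suppose now that $U''=0$. Since there is no exponential tail, $I$ is bounded and $\xi$ is finite. Here $K(s,t)=1_{\{z(s,t)\in I\}}$, so $\Pi(s,\cdot)$ consists of unit masses at the two points $as+(1-a)z_\pm$. Iterating \eqref{eq:invariant} shows that $\xi$ is a multiple of the law of $(1-a)\sum_{k\ge0}a^k\zeta_k$, where the $\zeta_k$ are independent and uniform on $\{z_-,z_+\}$. Again there is no mutually singular pair, and part \emph{i} is proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}, part ii]
We show that the limit in Proposition~\ref{prop:trunc} depends on the truncation points.

By reflection, assume $g(z)\rme^{\lambda z}\to C_0\in(0,\infty)$ as $z\to+\infty$. The function $g(z)\rme^{\lambda z}/C_0$ is log-concave and tends to one, so it is nondecreasing. It is also $O(\rme^{\lambda z})$. Except possibly at $z_-$, it is therefore the distribution function of a random variable $W$ whose negative part has all moments. Given a prior, put
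\[
H(x)=\int_{(-\infty,x]}\rme^{\lambda u}\,P_X(\rmd u),
\]
and note that $H(0)\le1$. For all but countably many $y$, the matching condition $\int\sign(x-ay)g(y-x)P_X(\rmd x)=0$ is the same as
\begin{equation}\label{eq:H}
\E[H(y-W)]=2\,\E\big[H(\min(ay,\,y-W))\big].
\end{equation}
For large $y$, this is a perturbation of the scaling relation $H(y)=2H(ay)$.

Define $\beta>0$ by $a^{-\beta}=2$. Fix $\theta\in[1,1/a)$, and put $x_k=\theta a^{-k}$ and
\[
F_k(x)=2^{-k}H(a^{-k}x),\qquad \|F\|=\int_\theta^{\theta/a}|F(x)|\,x^{-\beta-1}\,\rmd x .
\]
A change of variables gives
\[
\|F_i-F_{i-1}\|=\int_{x_i}^{x_{i+1}}|H(y)-2H(ay)|\,y^{-\beta-1}\,\rmd y .
\]

For large $j$, take the prior of Proposition~\ref{prop:trunc} with $B_j=x_j/\gamma$ and $A_j\downarrow z_-$. Its function $H$ is constant on $[x_j,\infty)$, so $F_j$ is constant on $[\theta,\theta/a]$. If $k$ is large and $j>k$, then \eqref{eq:H} holds almost everywhere on $(x_{k+1},x_{j+1})$. Write $\Sigma=\sum_{i=k+1}^j\|F_i-F_{i-1}\|$. Since $H$ is nondecreasing,
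\[
\sup_{y\ge x_{k+1}}y^{-\beta}H(y)\le C\max_{k<i\le j}\|F_i\|\le C(\|F_k\|+\Sigma).
\]
Here and below $C$ does not depend on $j$ or $k$. Lemma~\ref{lem:scaling} in the appendix gives $\Sigma\le C\eta(x_{k+1})(\|F_k\|+\Sigma)+C2^{-k}$, where $\eta(y)\to0$ as $y\to\infty$. Hence, for all large $k$ and all $j>k$,
\begin{equation}\label{eq:cauchy}
\inf_{c\in\bbR}\|F_k-c\|\le\sum_{i=k+1}^j\|F_i-F_{i-1}\|\le\varepsilon_k\|F_k\|+C2^{-k},
\end{equation}
where $\varepsilon_k\to0$ does not depend on $j$.

Let $P_\theta\in\cM_a$ be a weak limit point as $j\to\infty$, and let $H_\theta$ be its function $H$. Along the subsequence, the functions $H$ are locally uniformly bounded and converge almost everywhere to $H_\theta$. So for $P_\theta$, both $\inf_c\|F_k-c\|$ and $\sum_{i>k}\|F_i-F_{i-1}\|$ are bounded by the right side of \eqref{eq:cauchy}. Thus $F_k$ converges in norm to a constant $c_\theta$.

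This constant is nonzero. Indeed, $H_\theta$ is unbounded, since otherwise letting $y\to\infty$ in \eqref{eq:H} would give $H_\theta(\infty)=2H_\theta(\infty)$. So $2^k\|F_k\|\to\infty$, and for large $k$ we get $\|F_k-c_\theta\|\le\frac12\|F_k\|$ with $\|F_k\|>0$.

Since $F_k(x/a)=2F_{k+1}(x)$, we have shown that
\[
2^{-k}H_\theta(a^{-k}x)\longrightarrow c_\theta\,2^{\lfloor\log(x/\theta)/\log(1/a)\rfloor}\quad\text{in } L^1_{\rm loc}(0,\infty).
\]
For different $\theta\in[1,1/a)$, these step functions have disjoint sets of jumps, so they are linearly independent. The left side is linear in the prior. Hence the priors $P_\theta$ are linearly independent.
\end{proof}

\subsection{Stability}

We write $\mathsf{Levy}$ for the L\'evy metric, which metrizes weak convergence on $\bbR$.

\begin{thm}\label{thm:stable}
Let $g$ be log-concave and let $a\in(0,1)$. For every $\delta>0$ there is an $\varepsilon>0$ with the following property. If $P_X$ is any prior, $\psi(Y)$ is a conditional median of $X$ given $Y$, and
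\begin{equation}\label{eq:near}
\bbP\big(|\psi(Y)-aY|>\varepsilon\big)\le\varepsilon,
\end{equation}
then $\mathsf{Levy}(P_X,P)\le\delta$ for some $P\in\cM_a$. In particular, \eqref{eq:near} forces $P_X$ toward a single prior as $\varepsilon\to0$ if and only if $g$ has no exponential tail.
\end{thm}

In contrast with the $L^1$ theorem of \cite{BD}, this statement gives no rate. It does not require the prior to have a density, or $\psi(y)-ay$ to decay.

\begin{proof}
Let $\mathcal E$ be the event $|X-aY|\le|\psi(Y)-aY|$. By the definition of a median, both $\bbP(X>aY\mid Y)$ and $\bbP(X<aY\mid Y)$ are at most $\frac12+\bbP(\mathcal E\mid Y)$, and their sum is one. The variable $X-aY=a(S-Z)$ has a density bounded by $\|g\|_\infty/a$. So for $|h|\le1$,
\begin{equation}\label{eq:defect}
\big|\E[\sign(S-Z)h(T)]\big|\le2\,\bbP(\mathcal E)\le C\varepsilon,\qquad C=2+4\|g\|_\infty/a .
\end{equation}
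Taking $h=1_{(t,\infty)}$ gives $\bbP(T>t)\le2\bbP(Z>t)+C\varepsilon$, and the left tail obeys the analogous bound. Thus any sequence of priors satisfying \eqref{eq:near} with $\varepsilon\to0$ is tight. By \eqref{eq:defect} and Proposition~\ref{prop:orth}, all of its weak limit points are matched. This proves the first claim, and the second follows from Theorem~\ref{thm:unique}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under log-concave noise, every estimator $aY$ with $0<a<1$ is $L^1$-optimal for some prior. That prior is unique and stable unless the noise has an exponential tail, in which case there are infinitely many such priors. The uniqueness known for the Gaussian model thus depends only on log-concavity and on the shape of the tails.

We leave three questions open. The first is which heavy-tailed noises admit matched priors for all slopes, since Theorem~\ref{thm:exist}.ii does not cover them. The second is to describe all extreme points of $\cM_a$ when there is an exponential tail. The third is how the rate in Theorem~\ref{thm:stable} depends on a general noise density.

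\begin{thebibliography}{99}

\bibitem{BDLP} L.~P. Barnes, A.~Dytso, J.~Liu, and H.~V. Poor, ``$L^1$ estimation: On the optimality of linear estimators,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~11, pp.~8026--8039, 2024.

\bibitem{LMP} G.~Letac, L.~Mattner, and M.~Piccioni, ``The median of an exponential family and the normal law,'' \emph{Statist. Probab. Lett.}, vol.~133, pp.~38--41, 2018.

\bibitem{BD} L.~P. Barnes and A.~Dytso, ``Functional uniqueness and stability of Gaussian priors in optimal $L^1$ estimation,'' arXiv:2511.16864, 2025.

\bibitem{AVR} E.~Akyol, K.~Viswanatha, and K.~Rose, ``On conditions for linearity of optimal estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, pp.~3497--3508, 2012.

\bibitem{PKL} M.~Piccioni, B.~Ko{\l}odziejek, and G.~Letac, ``Location and scale behaviour of the quantiles of a natural exponential family,'' arXiv:1810.11917, 2018.

\bibitem{CPW} F.~du~Pin Calmon, Y.~Polyanskiy, and Y.~Wu, ``Strong data processing inequalities for input constrained additive noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, pp.~1879--1892, 2018.

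\bibitem{BDP} L.~P. Barnes, A.~Dytso, and H.~V. Poor, ``Linearity-inducing priors for Poisson parameter estimation under $L^1$ loss,'' arXiv:2505.21102, 2025.

\bibitem{Solomyak} B.~Solomyak, ``On the random series $\sum\pm\lambda^n$ (an Erd\H{o}s problem),'' \emph{Ann. of Math.}, vol.~142, pp.~611--625, 1995.

\bibitem{Erdos} P.~Erd\H{o}s, ``On a family of symmetric Bernoulli convolutions,'' \emph{Amer. J. Math.}, vol.~61, pp.~974--976, 1939.

\bibitem{KM} T.~Kato and J.~B. McLeod, ``The functional-differential equation $y'(x)=ay(\lambda x)+by(x)$,'' \emph{Bull. Amer. Math. Soc.}, vol.~77, pp.~891--937, 1971.

\bibitem{BDM} L.~V. Bogachev, G.~Derfel, and S.~A. Molchanov, ``On bounded continuous solutions of the archetypal equation with rescaling,'' \emph{Proc. R. Soc. A}, vol.~471, 2015.

\bibitem{PQS} P.~Pol\'a\v{c}ik, P.~Quittner, and P.~Souplet, ``Singularity and decay estimates in superlinear problems via Liouville-type theorems, I,'' \emph{Duke Math. J.}, vol.~139, pp.~555--579, 2007.

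\end{thebibliography}

\appendix
\section{Auxiliary Results}\label{sec:aux}

The first lemma uses a standard point-selection argument; compare the doubling lemma in \cite{PQS}.

\begin{lem}\label{lem:scale}
Let $g$ be log-concave, let $R$ be given by \eqref{eq:scale}, and assume \eqref{eq:finite}. If $z_+=\infty$, then $g$ has an exponential tail at $+\infty$. If $z_+<\infty$, then $g(z)$ stays bounded away from zero as $z\uparrow z_+$.
\end{lem}
\begin{proof}
By its definition, $R$ is positive and $1$-Lipschitz. Choose $z_0\in I$ with $\int_{(z_0,z_+)}R\,\rmd U''<\frac12$. For $B\in(z_0,z_+)$, put $\delta(u)=\min(u-z_0,B-u)$. Let $u_*$ maximize $\delta/R$ on $[z_0,B]$, and write $R_*=R(u_*)$.

Suppose $\delta(u_*)>2R_*$. Then the interval $L=[u_*-R_*,u_*+R_*]$ lies in $(z_0,B)$. On $L$ we have $\delta\ge\delta(u_*)/2$, and hence $R\ge R_*/2$ by the choice of $u_*$. The maximality in \eqref{eq:scale} gives $R_*U''(L)\ge1$. So $\int_LR\,\rmd U''\ge\frac12$, a contradiction.

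Therefore $R\ge\delta/2$ on $[z_0,B]$. Letting $B\uparrow z_+$ gives
\[
\int_{(z_0,z_+)}\min(u-z_0,\,z_+-u)\,U''(\rmd u)<\infty .
\]
If $z_+<\infty$, Taylor's formula shows that $U$ is bounded near $z_+$. If $z_+=\infty$, then $U'$ increases to a finite limit $\lambda$, and
\[
\int_{z_0}^\infty(\lambda-U'(z))\,\rmd z=\int_{(z_0,\infty)}(u-z_0)\,U''(\rmd u)<\infty .
\]
Thus $U(z)-\lambda z$ has a finite limit. Finally, $\lambda>0$ because $g$ is integrable.
\end{proof}

\begin{lem}\label{lem:scaling}
Let $\beta>0$, and let $W$ be a random variable whose negative part has all moments. There is a function $\eta$, with $\eta(y)\to0$ as $y\to\infty$, such that the following holds for all large $y_0$. If $H\ge0$ is bounded and nondecreasing, $H(0)\le1$, and \eqref{eq:H} holds almost everywhere on $(y_0,y_1)$, then
\begin{equation}
\int_{y_0}^{y_1}|H(y)-2H(ay)|\,y^{-\beta-1}\,\rmd y\le\eta(y_0)M+\frac2\beta\,y_0^{-\beta},\qquad M=\sup_{y\ge y_0}y^{-\beta}H(y).
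\end{equation}
\end{lem}
\begin{proof}
Put $b=1-a$, and take $y_0$ so large that $\bbP(W\le by_0)\ge\frac12$. Equation \eqref{eq:H} rearranges to
\begin{equation}\label{eq:rearranged}
\bbP(W\le by)\,[H(y)-2H(ay)]=\E[H(y)-H(y-W);\ W\le by]+\E[H(y-W);\ W>by].
\end{equation}
For $u\ge0$ and $r\ge y_0$, shifting the variable of integration gives
\begin{equation}\label{eq:shift}
\int_r^\infty[H(y)-H(y-u)]\,y^{-\beta-1}\,\rmd y\le\int_r^\infty H(y)\big[y^{-\beta-1}-(y+u)^{-\beta-1}\big]\rmd y\le\frac{(\beta+1)Mu}{r}.
\end{equation}
We condition on $W=w$ and integrate the absolute value of each term on the right of \eqref{eq:rearranged} against $y^{-\beta-1}\rmd y$ over $y\ge y_0$.

Consider the first term. If $w\ge0$, then \eqref{eq:shift} with $r=\max(y_0,w/b)$ bounds its integral by
\[
(\beta+1)M\min(1,w/y_0).
\]
If $w=-u<0$, use $y^{-\beta-1}\le(1+u/y_0)^{\beta+1}(y+u)^{-\beta-1}$ and then \eqref{eq:shift} with $r=y_0+u$. This gives the bound
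\[
(\beta+1)M\,(u/y_0)(1+u/y_0)^{\beta+1}.
\]

In the second term we have $y<w/b$ and $H(y-w)\le H(y)1_{\{y>w\}}+1$. Its integral is therefore at most
\[
M\log(1/b)\,1_{\{w>by_0\}}+y_0^{-\beta}/\beta .
\]
In each of these three bounds, the expectation of the coefficient of $M$ tends to zero as $y_0\to\infty$, by dominated convergence. Take $\eta(y_0)$ to be twice the sum of the three expectations.
\end{proof}

\end{document}
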